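# Backpropagation under Lower-Level Uniform Convexity: A Sharp Step-Size Threshold and a Universal Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Gong, Hao and Liu (2026) identified a class of bilevel problems whose lower level is only uniformly convex, with exponent $p>2$, and whose hypergradient nevertheless exists everywhere. In this class the lower-level Hessian can be singular and the solution map need not be differentiable. We ask whether backpropagation through the lower-level solver recovers their hypergradient.

For stochastic gradient descent (SGD) with nondegenerate noise, steps proportional to $k^{-a}$ with $0<a<1$, and a tail-averaged upper-level loss, it does so throughout the class **if and only if $a<p/(2p-2)$**. Below this threshold the noise supplies the missing contraction, and we determine the exact worst-case rate. Above it, backpropagation converges to an explicit wrong limit, in which each degenerate coordinate contributes only the fraction $(p-1)/(2p-3)$ of its true value. The critical schedule also fails. Since $a=1/2$ is below the threshold for every $p$, we obtain an algorithm that finds an $\epsilon$-stationary point with $\widetilde O(\epsilon^{-3p})$ oracle calls, without knowing $p$.

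## 1 Introduction

A bilevel problem has the form
$$
\min_{x\in\mathbb R^{d_x}}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d}}g(x,y).
$$
There are two standard ways to compute the hypergradient $\nabla\Phi$. Implicit differentiation uses the lower-level optimality condition. *Unrolling* runs a lower-level solver and backpropagates through its iterations (Maclaurin et al., 2015). For smooth, strongly convex lower levels, the two agree in the limit.

Wu et al. (2026) extended implicit differentiation to *lower-level uniform convexity* (LLUC). Their formula takes derivatives with respect to the $(p-1)$-th power of $y$, and their algorithm needs to know $p$. Unrolling needs neither ingredient. However, its usual justification is that the Jacobians of the iterates converge to the Jacobian of $y^*$, and under LLUC the latter may not exist. This leads to our question:

**When the hypergradient exists but the lower-level solution is not differentiable, what does backpropagation compute?**

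The first example of Wu et al. shows that the answer can be wrong. Take $f=y^3$ and $g=y^4/4-y\sin x$, so that $\Phi(x)=\sin x$. At $x=0$, gradient flow from any nonzero point satisfies $3y^2\sim 3/(2t)$. Its sensitivity $s=\partial y/\partial x$ solves $\dot s=1-3y^2s$, so $s\sim 2t/5$. The unrolled derivative $3y^2s$ therefore tends to $3/5$, whereas $\Phi'(0)=1$.

We show that this bias has the same form throughout the LLUC class, and that gradient noise removes it exactly when the steps decay slowly enough. Our contributions are the following.

- We prove that unrolled SGD with steps of order $k^{-a}$ is consistent on the class exactly when $a<a_*:=p/(2p-2)$. The error after order $K$ steps is then $O(K^{-a/p}+K^{-(1-a/a_*)})$, uniformly in $x$. Both terms are necessary.
- For $a>a_*$ we compute the limit. It does not depend on the step sizes, the noise law or the initialization. It can have the wrong sign, and then unrolling creates local minima where $\Phi$ is far from stationary.
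- We give an algorithm that adapts to unknown $p$, a problem left open by Wu et al. It needs a stronger sampling assumption than theirs. Its complexity $\widetilde O(\epsilon^{-3p})$ improves on their $\widetilde O(\epsilon^{-(5p-6)})$ for $p>3$.

## 2 Related Work

**Unrolling with Contraction.** Convergence of the derivatives of contractive iterations goes back to Gilbert (1992). Grazzi et al. (2020) give hypergradient rates, Bolte et al. (2022) treat nonsmooth contractions, and Scieur et al. (2022) describe a transient growth of the error. For SGD, the closest results are those of Ablin et al. (2020) and Iutzeler et al. (2024), which assume strong convexity. In our setting the Jacobians of the iterates can diverge even when the hypergradients converge.

**Unrolling with Singular Hessians.** Arbel and Mairal (2022) study Morse–Bott lower levels, which exclude isolated degenerate minimizers. Ablin et al. (2020) analyze gradient descent on a least-$p$-th-power problem with $f=g$ and an affine solution map, where unrolling is consistent. They also emphasize the residual of the differentiated optimality condition, which we use in Lemma 4.3. Our results concern distinct upper and lower objectives and a solution map that is only Hölder continuous.

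**Stochastic Approximation at Degenerate Points.** The exponent $a_*$ is known to separate noise-dominated from drift-dominated *iterates*. Karatapanis (2018) found it as the threshold for escaping degenerate saddles, building on Pemantle (1991). Lemma B.4 uses their comparison between drift and remaining variance. The fluctuation scale $\gamma^{1/p}$ of SGD with step $\gamma$ is studied by Chen et al. (2022) and Zhang et al. (2026). Our subject is the derivative of the iterates with respect to a parameter.

## 3 Preliminaries

Fix $p>2$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Put
$$
z_i=\operatorname{sgn}(y_i)|y_i|^{p-1},\qquad D_i(y)=(p-1)|y_i|^{p-2},\qquad D=\operatorname{diag}(D_i)=\frac{\partial z}{\partial y}.
$$
Regarding $f$ and $\nabla_y g$ as functions of $(x,z)$, define
$$
J=\frac{\partial\nabla_yg}{\partial z}\in\mathbb R^{d\times d},\qquad B=\frac{\partial\nabla_yg}{\partial x}\in\mathbb R^{d\times d_x},\qquad q=\nabla_zf\in\mathbb R^d .
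$$

### 3.1 The Problem Class and the Unrolled Objective

**Assumption 3.1.**

- (i) Each $g(x,\cdot)$ satisfies $g(x,y')\ge g(x,y)+\langle\nabla_yg(x,y),y'-y\rangle+\frac\mu p\|y'-y\|^p$ with $\mu>0$, and $\|\nabla^2_{yy}g\|\le L_0+L_1\|\nabla_yg\|$.
- (ii) The maps $f$ and $\nabla_yg$ are $C^1$ in $(x,z)$. The maps $J,B,q,\nabla_xf$ are $L$-Lipschitz in $(x,y)$, and $J,B,q$ have norm at most $L$. The eigenvalues of $J$ are at least $\mu$.
- (iii) $\Phi(x_0)-\inf\Phi\le\Delta$.

**Remark.** These are Assumptions 3.2 and 3.3 of Wu et al., with the constants merged. Let $v=J^{-\top}q$ and let $B_i^*\in\mathbb R^{d_x}$ be the $i$-th row of $B$, both evaluated at $(x,y^*(x))$. Their Theorem 4.1 states that
$$
\nabla\Phi(x)=\nabla_xf(x,y^*(x))-\sum_{i=1}^d v_iB_i^*, \tag{1}
$$
$$
\|\nabla\Phi(x)-\nabla\Phi(x')\|\le C\big(\|x-x'\|^{1/(p-1)}+\|x-x'\|\big). \tag{2}
$$

We access $f$ and $g$ through samples $F(x,y;\xi)$ and $G(x,y;\zeta)$. Hats denote the sample versions of $J,B,q$.

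**Assumption 3.2.** Each $G(x,\cdot;\zeta)$ is convex. The maps $F$ and $\nabla_yG$ are $C^1$ in $(x,z)$, and $\nabla_yG,\hat J,\hat B,\hat q,\nabla_xF$ are unbiased. At every $(x,y)$:

- (i) every sample satisfies $\|\hat J\|,\|\hat B\|\le L$ and $\|\nabla_yG-\nabla_yg\|\le\sigma$, and the variances of $\hat q$ and $\nabla_xF$ are at most $\sigma^2$;
- (ii) each coordinate of $\nabla_yG$ has variance at least $\sigma_0^2>0$.

**Remark.** Convex samples and bounded lower-level noise are stronger requirements than the moment conditions of Wu et al. Condition (ii) can be enforced by adding $\langle\zeta',y\rangle$ to $G$, where $\zeta'$ is an independent vector of random signs.

Fix $a\in(0,1)$ and $\gamma>0$. Start at an index $k_0$ from a point $y_{k_0}=y_{\rm init}$ that does not depend on $x$. With independent samples, run
$$
y_{k+1}(x)=y_k(x)-\gamma_k\nabla_yG(x,y_k(x);\zeta_k),\qquad \gamma_k=\gamma k^{-a}.
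$$
For a sequence $X_k$, define the tail average
$$
\langle X\rangle_K=\frac1{\tau_K}\sum_{k=K}^{2K-1}\gamma_kX_k,\qquad \tau_K=\sum_{k=K}^{2K-1}\gamma_k .
$$
The *unrolled objective* is
$$
\Phi_K(x)=\big\langle F(x,y_k(x);\xi_k)\big\rangle_K .
$$
Backpropagation computes $\nabla\Phi_K(x)$ with $O(K)$ oracle calls. Each call is an ordinary sample gradient or Hessian-vector product in the variables $(x,y)$.

The constants $c,C,k_*$, and those hidden in $\lesssim$ and $\asymp$, may depend on $p,d,a,\gamma,\|y_{\rm init}\|$ and the constants in the assumptions. They do not depend on $x,d_x,k_0$ or $K$. We always assume $k_0\ge k_*$ for a large enough $k_*$, and $K\ge2k_0$. Limits are taken with $x$ and $k_0$ fixed.

### 3.2 Examples

In both examples $x$ and $y$ are scalar, $F=f$, and
$$
g=\tfrac1p|y|^p-y\sin x,\qquad G=g+\zeta y,
$$
where $\zeta$ is a random sign. Thus $J=1$ and $B=-\cos x$. Both examples satisfy the assumptions.

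**Example 1.** Let $f=z-\omega\sin x$ for a constant $\omega$. Then $q=1$ and $\Phi=(1-\omega)\sin x$.

**Example 2.** Let $f$ be the function of $y$ alone with $f(0)=0$ and $q=\min\{|y|,1\}-1$.

## 4 Unrolled Differentiation Theorem under LLUC

Let $\mathcal I(x)=\{i:y_i^*(x)=0\}$. By Lemma A.1, these coordinates span the kernel of the lower-level Hessian at the solution.

**Theorem 4.1 (Unrolled Differentiation under LLUC).** *Let Assumptions 3.1 and 3.2 hold, and let $a_*=p/(2p-2)$.*

*(i) If $a<a_*$, then*
$$
\sup_x\,\mathbb E\|\nabla\Phi_K(x)-\nabla\Phi(x)\|\le C\big(K^{-a/p}+K^{-(1-a/a_*)}\big).
$$
*In Example 2, the bias $|\mathbb E\Phi_K'(0)-\Phi'(0)|$ is at least a constant multiple of this bound for infinitely many $K$.*

*(ii) If $a>a_*$, then at every $x$ the vector $\nabla\Phi_K(x)$ converges in $L^1$ to*
$$
\nabla_xf(x,y^*(x))-\sum_{i\notin\mathcal I(x)}v_iB_i^*-\frac{p-1}{2p-3}\sum_{i\in\mathcal I(x)}v_iB_i^* . \tag{3}
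$$

*(iii) If $a=a_*$ and $\mathcal I(x)=\{i\}$, then*
$$
\limsup_{K\to\infty}\|\mathbb E\nabla\Phi_K(x)-\nabla\Phi(x)\|\ge c\,|v_i|\,\|B_i^*\| .
$$

**Remark 1.** By Example 1 at $x=0$, unrolling is consistent on the whole class if and only if $a<a_*$. The largest exponent that works for all $p$ is $a=1/2$. Hence every square-summable schedule of this form fails for large $p$. In the failing cases, the mean of the last-iterate derivative cannot converge to $\nabla\Phi(x)$ either, since its tail averages do not.

**Remark 2.** The Epoch-SGD routine of Wu et al. halves the step while multiplying the epoch length by $2^{1/a_*}$. Its steps thus decay like $k^{-a_*}$, and it locates $y^*$ at rate $K^{-1/(2p-2)}$. Their algorithm does not backpropagate and is unaffected. For unrolled SGD, part (iii) rules out this decay. The best exponent is instead $a=p/(2p-1)$, with rate $K^{-1/(2p-1)}$.

**Remark 3.** Noise is necessary for part (i). With exact gradients and an initial point with no zero coordinate, the limit is (3) for every $a\in(0,1)$. See Appendix B.5.

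The limits (1) and (3) differ only on hypersurfaces. These hypersurfaces can still block upper-level descent.

**Corollary 4.2 (Spurious Minima).** *In Example 1, let $a>a_*$, $\frac{p-1}{2p-3}<\omega<1$ and $0<\delta\le\pi/3$. Then $\Phi'\ge(1-\omega)/2$ on $[0,\delta]$. Nevertheless, with probability tending to one, $\Phi_K$ has a local minimizer in $(0,\delta)$, and gradient flow on $\Phi_K$ cannot leave $[0,\delta]$.*

*Proof.* By (3), $\Phi_K'(0)\to\frac{p-1}{2p-3}-\omega<0$ and $\Phi_K'(\delta)\to(1-\omega)\cos\delta>0$ in probability. ∎

### 4.1 Proof Sketch

Let $S_k=\partial y_k/\partial x$, with rows $s_{k,i}$. We use three scales:
$$
t_K=\frac{\gamma K^{1-a}}{1-a},\qquad \rho_K=\gamma_K^{1/p},\qquad \ell_K=\max\{\rho_K,\;t_K^{-1/(p-2)}\}.
$$
They measure the elapsed time, the size of the fluctuations and the distance to $y^*$, respectively. We have $\tau_K\sim t_{2K}-t_K\asymp t_K$ and
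$$
t_K\,\rho_K^{p-2}\asymp K^{1-a/a_*}. \tag{4}
$$
Thus $\ell_K\asymp\rho_K$ when $a\le a_*$, and $\ell_K\asymp t_K^{-1/(p-2)}$ when $a\ge a_*$.

**Lemma 4.3 (Error Identity).** *For every $a\in(0,1)$,*
$$
\mathbb E\left\|\nabla\Phi_K(x)-\nabla\Phi(x)+\frac{(S_{2K}-S_K)^\top v}{\tau_K}\right\|\lesssim\ell_K .
$$

**Remark.** Consistency therefore does not require $S_k$ to converge. Sublinear growth in the elapsed time is enough.

**Lemma 4.4 (Contraction by Noise).** *Let $N_k=\sum_iD_i(y_k)\|s_{k,i}\|^2$. For every $a\in(0,1)$ and $K\le k\le2K$,*
$$
\mathbb E\|S_k\|_F^2\lesssim\ell_K^{-2(p-2)},\qquad \mathbb E\langle N\rangle_K\lesssim\ell_K^{-(p-2)} .
$$

**Remark.** Noise moves each coordinate out of the flat region $|y_i|\lesssim\rho_K$, so the Jacobian experiences curvature of order $\rho_K^{p-2}$ on average. We prove this with a perturbed Lyapunov function, a classical device (Kushner and Yin, 2003). Our perturbation is monotone in each coordinate, which makes the bound uniform in $x$.

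These two lemmas and (4) give the upper bound in part (i). For $a\ge a_*$, the degenerate rows of $S_k$ decouple into scalar recursions. For $a>a_*$, the curvature in each recursion is almost surely asymptotic to $\frac{p-1}{p-2}\,t_k^{-1}$. The recursion then grows like $\frac{p-2}{2p-3}\,t_k$, which yields (3). Full proofs are in Appendices A and B.

## 5 Algorithm and Convergence Analysis

### 5.1 Algorithm Design

With $a=1/2$, Theorem 4.1 gives hypergradient error $O(K^{-1/(2p)})$. With a suitable step, $T$ iterations of normalized gradient descent on $\Phi$ reach gradient norm $O(T^{-1/p})$. These errors balance at $K\asymp T^2$ for every $p$. Only the upper-level step still depends on $p$, and we select it from a dyadic grid.

> **Algorithm 1: Universal Unrolling**
>
> **Input:** $x_0$, $y_{\rm init}$, $T$.
>
> 1. Set $a=1/2$, $\gamma=1$, $k_0=T^2$ and $K=2T^2$.
> 2. For $j=0,\dots,\lceil\log_2T\rceil$, set $x_{j,0}=x_0$. For $n=0,\dots,T-1$:
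>    - compute $m_{j,n}=\nabla\Phi_K(x_{j,n})$ by backpropagation, with fresh samples;
>    - set $x_{j,n+1}=x_{j,n}-2^{-j}m_{j,n}/\|m_{j,n}\|$, where $0/0=0$.
> 3. Choose $\hat\jmath$ minimizing $\sum_n\|m_{j,n}\|$.
> 4. Return $\hat x=x_{\hat\jmath,n}$ for a uniformly random $n\in\{0,\dots,T-1\}$.

### 5.2 Main Results

**Theorem 5.1.** *Under Assumptions 3.1 and 3.2, for all sufficiently large $T$, Algorithm 1 makes $O(T^3\log T)$ oracle calls and satisfies*
$$
\mathbb E\|\nabla\Phi(\hat x)\|\lesssim T^{-1/p}\log T .
$$
*It therefore reaches $\mathbb E\|\nabla\Phi(\hat x)\|\le\epsilon$ with $\widetilde O(\epsilon^{-3p})$ calls, using neither $p$ nor any problem constant. If $p$ is known, a single run with $a=p/(2p-1)$ needs $O(\epsilon^{-(3p-1)})$ calls.*

**Remark.** These exponents are smaller than $5p-6$ for $p>3$ and $p>5/2$, respectively. We do not claim that they are optimal among all bilevel algorithms. The proof is in Appendix C.

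## 6 Conclusion

Under lower-level uniform convexity, the step-size schedule decides whether backpropagation computes the hypergradient. Slowly decaying steps let the noise replace strong convexity. Rapidly decaying steps leave a bias whose coefficient depends only on $p$. Our positive result uses bounded noise and a tail-averaged loss. At the critical exponent we prove inconsistency but do not identify a limit law.

## References

- P. Ablin, G. Peyré, T. Moreau. Super-efficiency of automatic differentiation for functions defined as a minimum. ICML, 2020.
- M. Arbel, J. Mairal. Non-convex bilevel games with critical point selection maps. NeurIPS, 2022.
- J. Bolte, E. Pauwels, S. Vaiter. Automatic differentiation of nonsmooth iterative algorithms. NeurIPS, 2022.
- Z. Chen, S. Mou, S. T. Maguluri. Stationary behavior of constant stepsize SGD type algorithms: an asymptotic characterization. Proc. ACM Meas. Anal. Comput. Syst., 2022.
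- A. Cutkosky, H. Mehta. Momentum improves normalized SGD. ICML, 2020.
- J. C. Gilbert. Automatic differentiation and iterative processes. Optim. Methods Softw., 1992.
- R. Grazzi, L. Franceschi, M. Pontil, S. Salzo. On the iteration complexity of hypergradient computation. ICML, 2020.
- F. Iutzeler, E. Pauwels, S. Vaiter. Derivatives of stochastic gradient descent in parametric optimization. arXiv:2405.15894, 2024.
- K. Karatapanis. One-dimensional system arising in stochastic gradient descent. arXiv:1802.06760, 2018.
- H. Kushner, G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications.* Springer, 2003.
- D. Maclaurin, D. Duvenaud, R. Adams. Gradient-based hyperparameter optimization through reversible learning. ICML, 2015.
- R. Pemantle. When are touchpoints limits for generalized Pólya urns? Proc. Amer. Math. Soc., 1991.
- D. Scieur, Q. Bertrand, G. Gidel, F. Pedregosa. The curse of unrolling: rate of differentiating through optimization. arXiv:2209.13271, 2022.
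- Y. Wu, X. Gong, J. Hao, M. Liu. Bilevel optimization with lower-level uniform convexity: theory and algorithm. arXiv:2603.00027, 2026.
- J. Zhang, C. Mao, D. Mukherjee. Scaling limits of constant-stepsize SGD at flat minima. arXiv:2607.16384, 2026.

## Appendix A: Structure of the Class in Section 3

Fix $x$ and omit it from the notation. Write
$$
H=\nabla_{yy}^2g,\qquad \hat H=\nabla_{yy}^2G,\qquad \mathcal E(y)=\langle\nabla_yg(y),y-y^*\rangle .
$$

**Lemma A.1.**

- *(a) $H\succeq\mu D$, and $|H_{ij}|,|\hat H_{ij}|\le L\min\{D_i,D_j\}$.*
- *(b) If $y_i=0$ and $j\ne i$, then $J_{ij}(y)=0$. Moreover, $\partial_{y_i}g(y)=\alpha_i(y)z_i-b_i$, where $b=-\nabla_yg(0)$ and $\alpha_i$ is a continuous function with values in $[\mu,L]$ that equals $J_{ii}$ on $\{y_i=0\}$. In particular, $i\in\mathcal I$ if and only if $b_i=0$.*
- *(c) $\|y^*\|,\|J^{-1}\|,\|v\|\lesssim1$.*
- *(d) $\mathcal E(y)\gtrsim\|y-y^*\|^p$ and $\mathcal E(y)\gtrsim\sum_j\big(D_j(y)+D_j(y^*)\big)(y_j-y_j^*)^2$.*

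*Proof.* (a) The chain rule gives $H=JD$. This Hessian is continuous and hence symmetric, so
$$
H_{ij}=J_{ij}D_j=J_{ji}D_i. \tag{5}
$$
The same holds for $\hat H$, which proves the entry bounds. Where $D$ is invertible, $D^{-1/2}HD^{-1/2}=D^{-1/2}JD^{1/2}$ is symmetric and similar to $J$. Thus $H\succeq\mu D$ there, and everywhere by continuity.

(b) If $y_i=0$, then (5) gives $J_{ij}=0$ when $y_j\ne0$. Continuity covers $y_j=0$. Hence $\partial_{y_i}g$ is constant on $\{y_i=0\}$. Integrating in $z_i$ gives the formula, with $\alpha_i$ an average of $J_{ii}$. By (a) and continuity, $J_{ii}\in[\mu,L]$.

(c) We have $\mu D(y^*)\preceq H(y^*)\preceq L_0\,\mathrm{Id}$, which bounds $y^*$. Also, $\det J\ge\mu^d$ and $\|J\|\le L$ give $\|J^{-1}\|\le L^{d-1}/\mu^d$.

(d) The first bound follows from uniform convexity. For the second, integrate (a) along the segment from $y^*$ to $y$:
$$
\mathcal E(y)\ge\mu\sum_j(z_j-z_j^*)(y_j-y_j^*)\ge\frac\mu2\sum_j\big(|y_j|^{p-2}+|y_j^*|^{p-2}\big)(y_j-y_j^*)^2. \qquad∎
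$$

The next lemma controls the interaction between flat and curved coordinates.

**Lemma A.2.** *Let $r(y)=q(y)-J(y)^\top v$. Then $r(y)^\top D(y)\,r(y)\lesssim\mathcal E(y)$.*

*Proof.* The map $r$ is $C$-Lipschitz and vanishes at $y^*$. By (5), $Dr$ is the gradient of $f-\langle v,\nabla_yg\rangle$. It is locally Lipschitz off the coordinate hyperplanes. Equality of mixed weak derivatives gives $D_i\,\partial_jr_i=D_j\,\partial_ir_j$ almost everywhere for $i\ne j$. Multiplying by $\partial_jr_i$ and taking square roots, we obtain
$$
\sqrt{D_i}\,|\partial_jr_i|\le C\sqrt{D_j}\qquad\text{a.e.}
$$
This bound can be integrated along almost every line parallel to the $j$-th axis. By continuity, the integrated bound holds on all such lines.

Now move from $y$ to $y^*$ one coordinate at a time, leaving coordinate $i$ for last. Use the integrated bound for each $j\ne i$, and the Lipschitz bound for the last move. This gives
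$$
\sqrt{D_i(y)}\,|r_i(y)|\le C\sum_j\sqrt{D_j(y)+D_j(y^*)}\;|y_j-y_j^*| .
$$
Square, sum over $i$, and apply Lemma A.1(d). ∎

## Appendix B: Proofs in Section 4

Let $\mathbb E_k$ condition on the samples drawn before step $k$. Put $\mathcal E_k=\mathcal E(y_k)$ and $D_{k,i}=D_i(y_k)$. A subscript $k$ on a hatted quantity means evaluation at $y_k$ with the $k$-th sample. Differentiating the iteration gives
$$
S_{k+1}=S_k-\gamma_kW_k,\qquad W_k=\hat H_kS_k+\hat B_k,\qquad S_{k_0}=0. \tag{6}
$$

### B.1 Bounds on the Iterates

**Lemma B.1.** *For every sample path, $\|y_k\|\lesssim1$, $\gamma_kL\|D(y_k)\|\le\frac12$ and $\|S_k\|\le Lt_k$.*

*Proof.* By Lemma A.1(c,d), there is a constant $R\ge\|y_{\rm init}-y^*\|$ such that $\langle\nabla_yG,y-y^*\rangle\ge1$ whenever $\|y-y^*\|\ge R$. On the ball of radius $R+1$ about $y^*$, we have $\|\nabla_yG\|\le M$ for a constant $M\ge1$.

Take $k_*$ so large that $\gamma_kM^2\le1$. Every step from this ball has length at most one. A step from distance at least $R$ changes the squared distance by at most $-2\gamma_k+\gamma_k^2M^2<0$. The ball is therefore invariant.

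Increasing $k_*$ gives the second claim. Since $\hat H_k\succeq0$, it follows that $\|\mathrm{Id}-\gamma_k\hat H_k\|\le1$. The third claim now follows from (6). ∎

**Lemma B.2.** *We have $\mathbb E\|y_K-y^*\|^2\lesssim\ell_K^2$. For $K<n\le2K$,*
$$
\sum_{k=K}^{n-1}\gamma_k\,\mathbb E\mathcal E_k\lesssim\ell_K^2+\gamma_K\sum_{k=K}^{n-1}\gamma_k .
$$
*In particular, $\mathbb E\langle\mathcal E\rangle_K\lesssim\ell_K^p$.*

*Proof.* Let $e_k=\mathbb E\|y_k-y^*\|^2$. Expanding the square and using Jensen's inequality,
$$
e_{k+1}\le e_k-2\gamma_k\mathbb E\mathcal E_k+C\gamma_k^2,\qquad \mathbb E\mathcal E_k\ge c\,e_k^{p/2}. \tag{7}
$$
Consider $K/2\le k\le K$ and a large constant $A$. If $e_k\ge A\ell_K^2$, then $e_{k+1}\le e_k-c\gamma_ke_k^{p/2}$. Hence $e_k^{-(p-2)/2}$ increases by at least $c\gamma_k$, with $c$ independent of $A$.

If $e_k\ge A\ell_K^2$ held throughout this range, we would get $e_K\le Ct_K^{-2/(p-2)}<A\ell_K^2$, a contradiction. So $e_k<A\ell_K^2$ at some index in the range. From there until $K$, it stays below $A\ell_K^2+C\gamma_K^2\lesssim\ell_K^2$.

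Summing (7) gives the second claim. The last claim uses $t_K^{-1}\le\ell_K^{p-2}$ and $\gamma_K\le\ell_K^p$. ∎

### B.2 Proof of Lemma 4.4

Write $\rho=\rho_K$ and consider $K/2\le k<2K$, where $\gamma_k\asymp\rho^p$.

**Step 1: Energy bounds.** Let $\Delta_{k,i}=\|s_{k+1,i}\|^2-\|s_{k,i}\|^2$. Since $\hat H=\hat JD$ and $D(y_k)$ is bounded, we have $\|W_k\|_F^2\lesssim N_k+1$. Use $H\succeq\mu D$ and $|\hat H_{ij}|\le L\sqrt{D_iD_j}$ in (6). For large $k_*$, this gives
$$
\mathbb E_k\sum_i\Delta_{k,i}\le\gamma_k\big(-\mu N_k+C\|S_k\|_F+C\big), \tag{8}
$$
$$
\sum_i|\Delta_{k,i}|\le C\gamma_k\big(N_k+\|S_k\|_F+1\big). \tag{9}
$$

**Step 2: A weight that decreases in the flat region.** Choose a smooth probability density $\psi$ supported in $[-3,3]$ with $\psi'>0$ on $[-2,2]$. Put $\varphi(u)=\int_u^\infty\psi$. Then $0\le\varphi\le1$ and $\varphi'\le0$. Also, $\varphi''\le-c$ on $[-2,2]$, and both $u\varphi'(u)$ and $\varphi''(u)$ are bounded.

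Choose signs $\iota_i$ with $\iota_ib_i\ge0$, and set $\varphi_{k,i}=\varphi(\iota_iy_{k,i}/\rho)$. We claim that
$$
\mathbb E_k\varphi_{k+1,i}-\varphi_{k,i}\le\gamma_k\big(CD_{k,i}-c\rho^{p-2}\big). \tag{10}
$$
Let $u=\iota_iy_{k,i}/\rho$, and let $\delta$ be its increment at step $k$. For large $k_*$ we have $|\delta|\le1$. Lemma A.1(b) and Assumption 3.2(ii) give
$$
\mathbb E_k\delta=\gamma_k\Big(\frac{|b_i|}{\rho}-\alpha_i(y_k)\,u\,|y_{k,i}|^{p-2}\Big),\qquad \mathbb E_k\delta^2\asymp\frac{\gamma_k^2}{\rho^2}\asymp\gamma_k\rho^{p-2}.
$$
Expand $\varphi(u+\delta)$ to first order with Lagrange remainder. Since $\varphi'\le0$, the term containing $|b_i|$ is nonpositive. Hence $\varphi'(u)\,\mathbb E_k\delta\le C\gamma_kD_{k,i}$.

If $|u|\le1$, the expected remainder is at most $-c\gamma_k\rho^{p-2}$. If $|u|>1$, it is at most $C\gamma_k\rho^{p-2}$, and in that case $\rho^{p-2}\le D_{k,i}$. Both cases give (10).

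**Step 3: The Lyapunov function.** For $0<\kappa\le1$, let
$$
V_k=\sum_i(1+\kappa\varphi_{k,i})\|s_{k,i}\|^2,
$$
so that $\|S_k\|_F^2\le V_k\le2\|S_k\|_F^2$. Its increment is
$$
V_{k+1}-V_k=\sum_i\Delta_{k,i}+\kappa\sum_i\varphi_{k+1,i}\Delta_{k,i}+\kappa\sum_i(\varphi_{k+1,i}-\varphi_{k,i})\|s_{k,i}\|^2 .
$$
Apply (8), (9) and (10) to the three sums:
$$
\mathbb E_kV_{k+1}-V_k\le\gamma_k\Big(-(\mu-C\kappa)N_k-c\kappa\rho^{p-2}\|S_k\|_F^2+C\|S_k\|_F+C\Big).
$$
Fix $\kappa$ so that $C\kappa\le\mu$. Young's inequality yields
$$
\mathbb EV_{k+1}\le(1-c\gamma_k\rho^{p-2})\,\mathbb EV_k+C\gamma_k\rho^{-(p-2)}.
$$
Iterate from $\lceil K/2\rceil$, where $V_k\lesssim t_K^2$ by Lemma B.1. For $K\le k\le2K$,
$$
\mathbb EV_k\lesssim t_K^2\exp(-ct_K\rho^{p-2})+\rho^{-2(p-2)}\lesssim\rho^{-2(p-2)}.
$$
Together with $\|S_k\|_F\lesssim t_K$, this proves the first bound. Summing (8) over $K\le k<2K$ then gives
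$$
\mathbb E\langle N\rangle_K\lesssim t_K^{-1}\ell_K^{-2(p-2)}+\ell_K^{-(p-2)}\lesssim\ell_K^{-(p-2)}. \qquad∎
$$

### B.3 Proof of Lemma 4.3

The chain rule gives $\nabla\Phi_K=\langle\nabla_xF+S_k^\top D(y_k)\hat q_k\rangle_K$. By (6), $\langle W\rangle_K=-(S_{2K}-S_K)/\tau_K$. Consequently,
$$
\nabla\Phi_K+\frac{(S_{2K}-S_K)^\top v}{\tau_K}=\langle X\rangle_K,
$$
where
$$
X_k=\nabla_xF(y_k;\xi_k)-\hat B_k^\top v+S_k^\top D(y_k)\big(\hat q_k-\hat J_k^\top v\big).
$$
Its conditional mean is $(\nabla_xf-B^\top v)(y_k)+S_k^\top D(y_k)r(y_k)$. By (1) and Lemmas A.1(d) and A.2,
$$
\|\mathbb E_kX_k-\nabla\Phi\|\lesssim\mathcal E_k^{1/p}+\sqrt{N_k\mathcal E_k}.
$$
Lemmas B.2 and 4.4, with the Jensen and Cauchy–Schwarz inequalities, bound the expected tail average of the right side by
$$
C\ell_K+C\big(\ell_K^{-(p-2)}\ell_K^p\big)^{1/2}\lesssim\ell_K .
$$
Finally, $X_k$ has conditional variance at most $C(1+N_k)$. Orthogonality of martingale differences gives
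$$
\mathbb E\big\|\langle X_k-\mathbb E_kX_k\rangle_K\big\|^2\lesssim\frac{\gamma_K}{t_K}\,\ell_K^{-(p-2)}\le\gamma_K\lesssim\ell_K^2. \qquad∎
$$

### B.4 Growth of the Jacobian

For $i\in\mathcal I$, let $h_{k,i}=H_{ii}(y_k)$ and define
$$
\theta_{k_0,i}=0,\qquad \theta_{k+1,i}=(1-\gamma_kh_{k,i})\theta_{k,i}+\gamma_k,\qquad \Theta_{K,i}=\frac{\theta_{2K,i}-\theta_{K,i}}{\tau_K}.
$$
Lemma B.1 gives $0\le\gamma_kh_{k,i}\le\frac12$, so $0\le\theta_{k,i}\le t_k$.

**Lemma B.3 (Decoupling).** *If $a\ge a_*$, then*
$$
\nabla\Phi_K-\nabla\Phi-\sum_{i\in\mathcal I}\Theta_{K,i}\,v_iB_i^*\longrightarrow0\quad\text{in }L^1 .
$$

*Proof.* Since $a>1/2$, the steps are square-summable. The conditional form of (7) shows that $\|y_k-y^*\|^2+C\sum_{j\ge k}\gamma_j^2$ is a nonnegative supermartingale. Its mean tends to zero, so $y_k\to y^*$ almost surely.

**Step 1: Rows outside $\mathcal I$.** Suppose such rows exist, and put
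$$
Y_k=t_k^{-2}\sum_{j\notin\mathcal I}\|s_{k,j}\|^2,\qquad \lambda=\mu\min_{j\notin\mathcal I}D_j(y^*)>0 .
$$
The sequence $Y_k$ is bounded. By Lemma A.1(a), the block of $H(y_k)$ outside $\mathcal I$ is eventually at least $\frac\lambda2\mathrm{Id}$, and the entries coupling it to $\mathcal I$ tend to zero. Since $\|W_k\|_F\lesssim t_k$, equation (6) gives, almost surely,
$$
\mathbb E_kY_{k+1}\le(1-\lambda\gamma_k)Y_k+o(\gamma_k),\qquad |Y_{k+1}-\mathbb E_kY_{k+1}|\lesssim\gamma_k .
$$
The series of martingale differences therefore converges almost surely. Let $\widetilde Y_k=Y_k+\sum_{j\ge k}(Y_{j+1}-\mathbb E_jY_{j+1})$. Then $\widetilde Y_{k+1}\le(1-\lambda\gamma_k)\widetilde Y_k+o(\gamma_k)$, so $\limsup\widetilde Y_k\le0$. Hence $Y_k\to0$ almost surely and in $L^1$.

**Step 2: Rows in $\mathcal I$.** Fix $i\in\mathcal I$ and put $\delta_k=s_{k,i}+\theta_{k,i}B_i^*$. By (5) and (6),
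$$
\delta_{k+1}=(1-\gamma_kh_{k,i})\delta_k-\gamma_k(A_k+U_k),
$$
where $U_k$ is the $i$-th row of $W_k-\mathbb E_kW_k$, and
$$
A_k=D_{k,i}\sum_{j\ne i}J_{ji}(y_k)s_{k,j}+B_i(y_k)-B_i^* .
$$
For $j\notin\mathcal I$, Step 1 gives $s_{k,j}=o(t_k)$. For $j\in\mathcal I\setminus\{i\}$, Lemma A.1(b) gives $J_{ji}(y_k)\to0$. Thus, with $Q_k=t_kD_{k,i}+1$,
$$
\|A_k\|=o(Q_k)\ \text{ a.s.},\qquad \|U_k\|\lesssim Q_k\lesssim t_k .
$$
Since $y_i^*=0$, Lemma B.2 and Jensen's inequality give $\mathbb E\langle D_{k,i}\rangle_K\lesssim\ell_K^{p-2}\asymp t_K^{-1}$. Hence $\mathbb E\langle Q\rangle_K\lesssim1$. It follows that $\langle\|A_k\|\rangle_K\to0$ in probability, and that
$$
\sum_{k=K}^{2K-1}\gamma_k^2\,\mathbb E\|U_k\|^2\lesssim\gamma_Kt_K^2 .
$$
By Doob's maximal inequality, the quantity
$$
R_K=\max_{K\le n\le2K}\Big\|\sum_{k=K}^{n-1}\gamma_k(A_k+U_k)\Big\|
$$
therefore satisfies $R_K/t_K\to0$ in probability.

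The products $\prod_{j=k+1}^{n-1}(1-\gamma_jh_{j,i})$ lie in $[0,1]$ and are monotone in $k$. Summation by parts gives $\|\delta_n\|\le\|\delta_K\|+2R_K$ for $K\le n\le2K$. Because $\delta_n/t_n$ is uniformly bounded, this implies $\mathbb E\|\delta_n\|\le\mathbb E\|\delta_K\|+o(t_K)$. Taking $K=\lceil n/2\rceil$, we find
$$
\limsup_n\frac{\mathbb E\|\delta_n\|}{t_n}\le2^{-(1-a)}\limsup_n\frac{\mathbb E\|\delta_n\|}{t_n}.
$$
This finite limit superior must be zero. Substituting both steps into Lemma 4.3 completes the proof. ∎

**Lemma B.4 (Above the Threshold).** *If $a>a_*$ and $i\in\mathcal I$, then $\theta_{k,i}/t_k\to\frac{p-2}{2p-3}$ almost surely.*

*Proof.* Omit the index $i$ and put $u_k=y_{k,i}$. By Lemma A.1(b),
$$
u_{k+1}=u_k-\gamma_k\alpha_k|u_k|^{p-2}u_k-\gamma_k\nu_k .
$$
Here $\alpha_k\in[\mu,L]$ is a function of $y_k$ and tends to $\alpha=J_{ii}(y^*)$. The noise satisfies $\mathbb E_k\nu_k=0$, $|\nu_k|\le\sigma$ and $\mathbb E_k\nu_k^2\ge\sigma_0^2$.

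The condition $a>a_*$ is exactly what allows a choice of $\beta$ with
$$
\frac{1-a}{p-2}<\beta<a-\frac12 .
$$
By the left inequality, $\gamma_kk^{-\beta(p-2)}$ is summable and is $o(1/k)$. By the right inequality, Azuma's inequality and Borel–Cantelli,
$$
M_k:=\sum_{j\ge k}\gamma_j\nu_j=o(k^{-\beta})\quad\text{a.s.}
$$

**Step 1: Almost surely, $|u_k|\ge k^{-\beta}$ infinitely often.** Fix $n\ge k_0$. For $k\ge n$, define
$$
\Pi_k=\prod_{j=n}^{k-1}\Big(1-\gamma_j\alpha_j\min\{|u_j|,j^{-\beta}\}^{p-2}\Big),\qquad Z_k=u_n-\sum_{j=n}^{k-1}\frac{\gamma_j\nu_j}{\Pi_{j+1}} .
$$
We have $c\le\Pi_k\le1$, and $\Pi_{j+1}$ is known before the $j$-th sample is drawn. So $Z_k$ is an $L^2$-bounded martingale, with a limit $Z$. Let $\Sigma_k=\sum_{j\ge k}\gamma_j^2$. Orthogonality and Burkholder's inequality give
$$
\mathbb E_kZ^2\ge Z_k^2+\sigma_0^2\Sigma_k,\qquad \mathbb E_kZ^4\lesssim Z_k^4+\Sigma_k^2 .
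$$
By Cauchy–Schwarz, $\mathbb E_k\mathbf 1_{\{Z\ne0\}}\ge(\mathbb E_kZ^2)^2/\mathbb E_kZ^4\ge c$ for all $k\ge n$. Lévy's zero–one law then gives $Z\ne0$ almost surely.

On the event that $|u_k|<k^{-\beta}$ for all $k\ge n$, we have $Z_k=u_k/\Pi_k\to0$. This event is therefore null. Take the union over $n$.

**Step 2: The drift takes over.** Put $\tilde u_k=u_k-M_k$, so that
$$
\tilde u_{k+1}=\tilde u_k-\gamma_k\alpha_k|u_k|^{p-2}u_k .
$$
By Step 1, there are arbitrarily large $k$ with $|\tilde u_k|\ge k^{-\beta}/2$. Take such a $k$, and suppose by symmetry that $\tilde u_k>0$. Then $0<u_k\le2\tilde u_k$, so $\tilde u_{k+1}\ge\tilde u_k-C\gamma_k\tilde u_k^{p-1}$. For large $k$, the right side is increasing in $\tilde u_k$ on its bounded range. Hence
$$
\tilde u_{k+1}\ge\tfrac12k^{-\beta}\big(1-o(1/k)\big)\ge\tfrac12(k+1)^{-\beta}.
$$
By induction the bound persists, and so $u_k/\tilde u_k\to1$. The recursion now gives
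$$
|\tilde u_{k+1}|^{-(p-2)}-|\tilde u_k|^{-(p-2)}=(p-2)\,\alpha\,\gamma_k\,(1+o(1)).
$$
Summing, $|u_k|^{p-2}\sim\big((p-2)\alpha t_k\big)^{-1}$. Therefore $t_kh_k\to m:=\frac{p-1}{p-2}$.

**Step 3: The scalar recursion.** Let $\chi_k=\theta_k-t_k/(1+m)$. Since $t_{k+1}-t_k\sim\gamma_k$, Step 2 gives $\chi_{k+1}=(1-\gamma_kh_k)\chi_k+o(\gamma_k)$. Thus $\chi_k=o(t_k)$. Finally, $1/(1+m)=\frac{p-2}{2p-3}$. ∎

**Lemma B.5 (At or Below the Threshold).** *If $a\le a_*$ and $i\in\mathcal I$, then $\mathbb E\Theta_{K,i}\ge cK^{-(1-a/a_*)}$ for infinitely many $K$.*

*Proof.* Omit $i$ and put $w_n=\rho_n^{-(p-2)}$. By (4), $w_n\lesssim t_n$. So for each large $n$ there is $K\in[n/2,n)$ with $\sum_{k=K}^{n-1}\gamma_k\asymp w_n$. With all sums over this range, Lemma B.2 gives
$$
\sum\gamma_k\,\mathbb E\mathcal E_k\lesssim\rho_n^2=w_n\rho_n^p .
$$
Since $h_k\lesssim\mathcal E_k^{(p-2)/p}$, Hölder's inequality gives $\sum\gamma_k\mathbb Eh_k\lesssim w_n\rho_n^{p-2}=1$. Now use the recursion for $\theta$, the bound $1-s\ge e^{-2s}$ on $[0,\frac12]$, and Jensen's inequality:
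$$
\mathbb E\theta_n\ge\Big(\sum\gamma_k\Big)\exp\Big(-2\sum\gamma_k\mathbb Eh_k\Big)\ge c\,w_n .
$$
Along powers of two, $w_n$ grows geometrically. If $\mathbb E(\theta_{2K}-\theta_K)<c'w_K$ held for all large powers of two, telescoping would contradict this bound for small enough $c'$. So the reverse inequality holds infinitely often. Divide it by $\tau_K$ and use (4). ∎

### B.5 Proof of Theorem 4.1

**Upper bound in (i).** Lemmas 4.3 and 4.4 bound the expected error by $C\rho_K+C(t_K\rho_K^{p-2})^{-1}$, uniformly in $x$. By (4), this is the stated rate.

**Sharpness in (i).** In Example 2 at $x=0$, we have $S_k=\theta_k$, $h_k=D(y_k)$ and $\Phi'(0)=-1$. The recursion for $\theta$ gives $\langle h\theta\rangle_K=1-\Theta_K$. Therefore
$$
\Phi_K'(0)-\Phi'(0)=\Theta_K+\big\langle h_k\theta_k\min\{|y_k|,1\}\big\rangle_K .
$$
Fix a small constant $\eta>0$. By Lemma 4.4, the terms with $|y_k|<\eta\rho_K$ contribute at most $C\eta^{p-2}\le\frac12$ to $\mathbb E\langle h\theta\rangle_K$. For large $K$, it follows that
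$$
\mathbb E\Phi_K'(0)-\Phi'(0)\ge\mathbb E\Theta_K+\eta\rho_K\big(\tfrac12-\mathbb E\Theta_K\big).
$$
Along the subsequence from Lemma B.5, this is at least $c\big(K^{-(1-a/a_*)}+K^{-a/p}\big)$.

**Part (ii).** By Lemma B.4 and bounded convergence, $\Theta_{K,i}\to\frac{p-2}{2p-3}$ in $L^1$. Lemma B.3 and (1) give (3).

**Part (iii).** Take expectations in Lemma B.3 and apply Lemma B.5 with $a=a_*$. ∎

**Exact gradients (Remark 3).** Let $F=f$ and $G=g$, and redefine $\ell_K=t_K^{-1/(p-2)}$. On the invariant ball, $\|\nabla_yg\|^2\lesssim\|z-z^*\|^2\lesssim\mathcal E$. So (7) becomes $e_{k+1}\le e_k-\gamma_k\mathcal E_k$, which gives $e_K\lesssim\ell_K^2$ and $\langle\mathcal E\rangle_K\lesssim\ell_K^p$.

Lemma 4.4 now follows from Lemma B.1 and (8) alone. The proofs of Lemmas 4.3 and B.3 have no martingale terms, so they apply for every $a\in(0,1)$. In Lemma B.4 we have $\tilde u_k=u_k$, which never vanishes if $u_{k_0}\ne0$. The argument from the last display of Step 2 onward then applies unchanged.

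## Appendix C: Proof of Theorem 5.1

Take $T$ so large that $T^2\ge k_*$. For $a=1/2$ we have $1-a/a_*=1/p$. The samples are fresh and Theorem 4.1(i) is uniform in $x$, so
$$
\mathbb E\|m_{j,n}-\nabla\Phi(x_{j,n})\|\lesssim T^{-1/p}. \tag{11}
$$
Let $\eta=2^{-j}\le1$. Combine (2) with the standard inequality $\langle u,m/\|m\|\rangle\ge\|u\|-2\|m-u\|$ (Cutkosky and Mehta, 2020):
$$
\Phi(x_{j,n+1})\le\Phi(x_{j,n})-\eta\|\nabla\Phi(x_{j,n})\|+2\eta\|m_{j,n}-\nabla\Phi(x_{j,n})\|+C\eta^{p/(p-1)}.
$$
Define $A_j=\frac1T\sum_{n<T}\|\nabla\Phi(x_{j,n})\|$ and $\hat A_j=\frac1T\sum_{n<T}\|m_{j,n}\|$. Telescoping gives
$$
\mathbb EA_j\lesssim\frac1{\eta T}+T^{-1/p}+\eta^{1/(p-1)}.
$$
The grid contains an index $j_*$ with $\eta\asymp T^{-(p-1)/p}$, and for it $\mathbb EA_{j_*}\lesssim T^{-1/p}$. Since $\hat\jmath$ minimizes $\hat A_j$,
$$
A_{\hat\jmath}\le A_{j_*}+2\sum_j|A_j-\hat A_j| .
$$
By (11), $\mathbb E\|\nabla\Phi(\hat x)\|=\mathbb EA_{\hat\jmath}\lesssim T^{-1/p}\log T$. The algorithm computes $O(T\log T)$ hypergradient estimates, each with $O(T^2)$ oracle calls.

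If $p$ is known, take $T\asymp\epsilon^{-p}$, the single step size $\eta=T^{-(p-1)/p}$, the exponent $a=p/(2p-1)$, and $K=2k_0\asymp\epsilon^{-(2p-1)}$. Theorem 4.1(i) gives estimation error $O(\epsilon)$. The same telescoping bound gives expected gradient norm $O(\epsilon)$ at a uniformly random iterate. The total cost is $O(TK)=O(\epsilon^{-(3p-1)})$. ∎
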